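# The Critical Threshold of Generalized Regularized Dual Averaging on Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized regularized dual averaging (gRDA) trains sparse models by soft-thresholding a running sum of stochastic gradients. For orthogonal least squares, Chao and Cheng (2019) showed that a threshold exponent $\mu\in(1/2,1)$ recovers the support without bias, and they conjectured that their tuning is universal. We show that for non-convex losses the safe range lies on the other side of $1/2$. Under a Morse condition, bounded trajectories with step sizes $\gamma_n\propto n^{-\alpha}$ converge to critical points of the unpenalized loss. For $1/3<\alpha<1$ and nondecreasing power thresholds $g_n$, the limit is almost surely a local minimizer, for every such loss, if and only if $\sum_n(\gamma_n/g_n)^2=\infty$, that is, $\mu\le1/2$. In particular, stochastic linearized Bregman iterations can converge to strict saddles under the usual Robbins–Monro step sizes. In the safe range, all but a vanishing fraction of the iterates have the correct signs, with no irrepresentable condition. No stochastic first-order method can guarantee both saddle avoidance and correct signs at all but finitely many iterates. With a constant step size, the same transition occurs in online sparse principal component analysis. The main tool is a theorem that a random walk can be confined to a cube by a symmetric reflection matrix only if that matrix is positive definite.

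## 1. Introduction

Two guarantees support the use of stochastic gradient descent (SGD) on a non-convex loss $L(w)=\mathbb E f(w;Z)$. Its iterates avoid strict saddle points (Pemantle, 1990), and their average is asymptotically normal with the efficient covariance (Polyak and Juditsky, 1992). However, the iterates are not sparse.

Chao and Cheng (2019) proposed gRDA to obtain sparsity without the bias of a fixed penalty. With the $\ell_1$ penalty it reads
$$
v_{n+1}=v_n-\gamma_n\nabla f(w_n;Z_{n+1}),\qquad w_n=\mathsf S_{g_n}(v_n),\tag{gRDA}
$$
where $\mathsf S_g(v)=\operatorname{sgn}(v)(|v|-g)_+$ in each coordinate. We take
$$
\gamma_n=\gamma n^{-\alpha},\qquad g_n=c_0\gamma_n^{1/2}(n\gamma_n)^\mu\ \propto\ n^{\nu},\qquad \nu=\mu(1-\alpha)-\alpha/2.\tag{1.1}
$$
The case $\alpha=0$ is their constant step size algorithm. The case $\nu=0$ is the stochastic linearized Bregman iteration (Yin et al., 2008; Bungert et al., 2022).

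Chao and Cheng choose $\mu>1/2$ so that the threshold outgrows the accumulated noise in the inactive coordinates. They justify this for least squares with a diagonal Hessian, and conjecture that the tuning also works for harder, non-convex tasks. Exponents slightly above $1/2$ were later recommended for deep networks (Chao et al., 2020). This raises the question of which guarantees of SGD survive thresholding.

Our first and main contribution is a sharp answer for saddle points. For $1/3<\alpha<1$ and nondecreasing $g_n$, under the conditions of Section 2,
$$
\text{gRDA avoids all strict saddles of all losses}\iff\sum_n\Big(\frac{\gamma_n}{g_n}\Big)^2=\infty\iff\mu\le\frac12.\tag{1.2}
$$

The failure for $\mu>1/2$ has a simple cause. A threshold that outgrows the noise can switch a coordinate off forever, and negative curvature in that coordinate is then never seen.

The converse is harder. Near a sparse saddle, the inactive part of $v_n$ moves in a cube on which $\mathsf S_{g_n}$ vanishes, so the recursion has no unstable linearization. The cube is much wider than the usual fluctuation scale $\gamma_n^{1/2}$, and descent may require several coordinates to leave it at once. Moreover, when $g_n\to\infty$, third derivatives of $L$ produce a drift that dominates the noise. This drift can push $v_n$ toward a corner from which no descent direction is available. We handle these effects at the three scales $\gamma_n^{1/2}$, $1$ and $g_n$, using a quadratic form built from the *inverse* Hessian.

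Our second contribution is to show how much sparsity the safe range retains. For $0<\mu\le1/2$, the fraction of iterates with a wrong sign tends to zero at a polynomial rate. For $\mu<1/2<\alpha$, the averaged iterate has the same limit law as averaged SGD. Occasional excursions off the support are unavoidable: any method that gives them up can converge to a strict saddle.

Section 2 gives the conditions and Section 3 the general results. Section 4 treats online sparse principal component analysis with a constant step size. Section 5 lists the cases left open. All proofs are in the supplement that follows the references.

**Related works.** Saddle avoidance for smooth stochastic approximation goes back to Pemantle (1990) and Brandière and Duflo (1996). Qiu et al. (2026) cover stochastic mirror descent when the mirror map is invertible, which excludes soft-thresholding. Bianchi et al. (2024) and Davis et al. (2021) treat active strict saddles of a fixed non-smooth objective. The preprint arXiv:2612.49702 studies saddle avoidance without strict complementarity for a different sparse algorithm.

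Regularized dual averaging (Xiao, 2010) and its variants identify the active set under strict complementarity (Lee and Wright, 2012; Duchi and Ruan, 2021; Huang and Lee, 2022). In gRDA the effective penalty vanishes, so no such margin is available. Curtis et al. (2025) give a different obstruction to identification under noise. Liu et al. (2025) prove first-order guarantees for non-convex dual averaging. Bungert et al. (2022) prove loss decay for linearized Bregman iterations, and convergence under convexity. We know of no earlier saddle avoidance theorem for (gRDA).

Several tools below are standard. These are the comparison with an ODE (Benaïm, 1999), the argument at scale $\gamma_n^{1/2}$ (Brandière and Duflo, 1996), and Tanaka's occupation estimate. Reiman and Williams (1988) showed that the existence of a reflected Brownian motion constrains its reflection matrix. Quadratic forms in the inverse reflection matrix have been used to prove stability (Sarantsev, 2017). We use an indefinite form to prove instability, in the manner of Chetaev's theorem.

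**Notations.** $|\cdot|$ is the Euclidean norm, and inequalities between vectors are coordinatewise. $\mathbb R^A$ is the subspace of vectors supported in $A$, and $\mathbf 1$ is the all-ones vector. $\mathbb E_k$ is conditional expectation given the past at step $k$. The positive constants $c,C$ may change from line to line.

## 2. Setting and conditions

Write $G=\nabla L$, $\xi(w;Z)=\nabla f(w;Z)-G(w)$ and $\xi_{n+1}=\xi(w_n;Z_{n+1})$. Then (gRDA) is the stochastic mirror descent
$$
v_{n+1}=v_n-\gamma_n\{G(\mathsf S_{g_n}(v_n))+\xi_{n+1}\},
$$
started from an arbitrary $v_1\in\mathbb R^d$. We use three conditions.

**(S)** The $Z_n$ are i.i.d. The noise $\xi(w;Z)$ is centered, and each of its moments is locally bounded in $w$. Its covariance $\Sigma(w)$ is locally Lipschitz, and is positive definite at the critical points of $L$.

**(M)** $L\in C^4(\mathbb R^d)$, and the restriction of $L$ to each coordinate subspace $\mathbb R^A$ has only nondegenerate critical points.

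**(T)** In (1.1), $0<\alpha<1$ and $\mu>0$, and either $\mu<1$ or $\nu=0$.

Condition (T) gives
$$
|g_{n+1}-g_n|=o(\gamma_n^{3/2}).\tag{2.1}
$$

**Remark 2.1** (Genericity of (M)). For any $C^4$ loss $L$, the loss $L+\frac12\sum_j\lambda_jw_j^2$ satisfies (M) for almost every $\lambda\in\mathbb R^d$. Indeed, Sard's theorem for the map $w\mapsto(-G_j(w)/w_j)_{j\in S}$ gives nondegeneracy within $\mathbb R^S$ at points with support exactly $S$. At each of these countably many points, the Hessian determinant on $\mathbb R^A$, $A\supset S$, is a nonzero polynomial in $\lambda_{A\setminus S}$.

For a critical point $w^*$, let $H=\nabla^2L(w^*)$, let $S$ be the support of $w^*$, and let $N=S^c$. Under (M), either $H\succ0$ and $w^*$ is a strict local minimizer, or $H$ has a negative eigenvalue. In the second case $w^*$ is a *strict saddle*.

**Definition 2.2.** A critical point $w^*$ is *flat* if $G_N$ vanishes on a neighborhood of $w^*$ in $\mathbb R^S$.

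For example, $w^*$ is flat whenever $L$ is invariant under $w_N\mapsto-w_N$.

## 3. Asymptotic analysis of gRDA on non-convex losses

### 3.1 Convergence of the trajectory

Let $\mathcal B=\{\sup_n|w_n|<\infty\}$.

**Theorem 3.1** (Convergence). *Assume (S), (M) and (T). Almost surely on $\mathcal B$, $w_n$ converges to a critical point $w_\infty$ of $L$, and*
$$
|w_n-w_\infty|=o(n^a\gamma_n^{1/2})\quad\text{for every }a>0.
$$
*Moreover, $P(\mathcal B)=1$ if $G$ is Lipschitz, $w^\top G(w)\ge c|w|^2$ for large $|w|$, and the moments in (S) are bounded uniformly in $w$.*

See Section S.2.1 for a proof. Thus gRDA has no asymptotic bias on either side of $\mu=1/2$. The exponent determines which critical points can be limits.

### 3.2 Saddle points

The next theorem is the main result.

**Theorem 3.2** (Avoidance). *Assume (S), (M), (T) and $\mu\le1/2$. Let $w^*$ be a strict saddle. If $\nu<\alpha/2$, or if $w^*$ is flat, then $P(w_n\to w^*)=0$ from every initial point.*

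*The inequality $\nu<\alpha/2$ holds whenever $\alpha>1/3$ or $g_n$ is bounded. When it holds, $w_\infty$ is almost surely on $\mathcal B$ a strict local minimizer.*

For flat saddles there is also a version that allows a constant step size and does not require $G$ to be a gradient.

**Theorem 3.3** (Escape, including constant step size). *Let $0\le\alpha<1$, $0<\mu\le1/2$ and $\nu>0$. Let $G$ be a vector field and let $w^*_N=0$. Suppose that*
$$
G_N(w)=Kw_N+o(|w_N|)\quad\text{as }w\to w^*,
$$
*where $K$ is symmetric, invertible and not positive definite. Suppose that near $w^*$ the noise $\xi_N$ is centered, with bounded fourth moments and covariance bounded below. Then $w^*$ has a neighborhood $U$, independent of the tuning, such that almost surely $w_n\notin U$ infinitely often.*

See Section S.2.3 for the proofs of both theorems. Above the critical exponent, attraction does not depend on the curvature $H_{NN}$ at all.

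**Theorem 3.4** (Attraction). *Assume (S), (M) and (T), with $\mu>1/2$ and $\nu\ge0$. Suppose that $\xi(w;Z)$ has support $\mathbb R^d$ for every $w$. Let $w^*$ be a critical point with $H_{SS}\succ0$ that satisfies one of the following:*

*(a) $w^*$ is flat;*

*(b) $\alpha>1/2$, and either $\nu=0$ or $|H_{NS}H_{SS}^{-1}\operatorname{sgn}(w_S^*)|_\infty<1$.*

*Then from every initial point, with positive probability, $w_n\to w^*$ and $w_{n,N}=0$ for all large $n$.*

See Section S.2.4 for a proof. The loss
$$
L_-(w)=\tfrac12(w_1-1)^2+\tfrac12w_2^2+2\cos w_2,\tag{3.1}
$$
with standard Gaussian gradient noise, satisfies (S) and (M). It has a flat strict saddle at $(1,0)$. Since $(\gamma_n/g_n)^2=c_0^{-2}n^{-1}(n\gamma_n)^{1-2\mu}$, Theorems 3.2 and 3.4 give (1.2) in the following form.

**Corollary 3.5** (Sharp criterion). *Assume (T). Suppose that either $\alpha>1/3$ and $\nu\ge0$, or $\nu=0$. Then gRDA almost surely avoids all strict saddles of all problems satisfying (S) and (M) if and only if $\sum_n(\gamma_n/g_n)^2=\infty$.*

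For linearized Bregman iterations the criterion is $\sum_n\gamma_n^2=\infty$. This is the opposite of the Robbins–Monro requirement.

### 3.3 Sparsity and inference below the critical threshold

**Theorem 3.6.** *Assume (S), (M), (T) and $\mu\le1/2$.*

*(a) Almost surely on $\mathcal B$, for every $a>0$,*
$$
\frac1n\#\{k\le n:\operatorname{sgn}w_k\ne\operatorname{sgn}w_\infty\}=O\big(n^a\{(n\gamma_n)^{-\mu}+\gamma_n^{1/2}\}\big).
$$

*(b) Let $\mu<1/2<\alpha$ and $\bar w_n=n^{-1}\sum_{k\le n}w_k$. Conditionally on any event $\{w_n\to w^*\}$ of positive probability,*
$$
\sqrt n(\bar w_n-w^*)\rightsquigarrow\mathcal N\big(0,H^{-1}\Sigma(w^*)H^{-1}\big).
$$

See Section S.2.5 for a proof. By (a), a majority vote over the iterates eventually returns the exact signs. The irrepresentable condition of Zhao and Yu (2006) is not needed.

The choice $0<\mu<1/2<\alpha<1$ therefore gives saddle avoidance, sparsity and efficient averaging together. Its threshold tends to zero, but more slowly than $\gamma_n^{1/2}$.

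One might hope to replace the vanishing fraction in (a) by finitely many exceptions. This is incompatible with saddle avoidance for every algorithm. Let $L_+(w)=\frac12(w_1-1)^2+\frac12w_2^2$ and $w^*=(1,0)$.

**Proposition 3.7.** *Consider any randomized rule that chooses $w_n$ from the observations $\nabla L(w_k)+\xi_{k+1}$, $k<n$, where the noise is independent standard Gaussian. Suppose that under $L_+$, with positive probability, $w_n\to w^*$ and $w_{n,2}=0$ for all large $n$. Then under $L_-$ the rule converges to the strict saddle $w^*$ with positive probability.*

See Section S.2.6 for a proof.

## 4. Online sparse principal component analysis

For one component, the algorithm of Chao and Cheng (2019, Section 5) is, up to a shift of the index of $g$,
$$
v_{n+1}=v_n+\gamma(I-w_nw_n^\top)X_{n+1}X_{n+1}^\top w_n,\qquad w_n=\mathsf S_{g_n}(v_n).\tag{OSPCA}
$$
Here $\gamma$ is constant, $g_n=c_0\gamma^{1/2}(n\gamma)^\mu$, and $v_0=w_0$ is a unit vector. If the covariance is block diagonal, the mean update in a block vanishes whenever $w$ vanishes on that block. Sparse eigenvectors with disjoint supports thus give rise to flat saddles.

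The transition already appears in dimension two. Let $X$ have independent coordinates. The first is uniform on $\{\pm1\}$. The second takes the values $0,2,-2$ with probabilities $1/2,1/4,1/4$. The covariance is $\operatorname{diag}(1,2)$, so $w^*=(1,0)$ is the *minor* component.

**Corollary 4.1.** *(a) There is a neighborhood of $w^*$ such that, for all $\gamma,c_0>0$ and $0<\mu\le1/2$, the iterates of (OSPCA) are almost surely outside it infinitely often.*

*(b) Let $1/2<\mu<1$, $\gamma\le1/2$ and $c_0\sqrt\gamma\le1/8$. Then $P(w_n\to w^*)>0$ whenever $w_{0,1}\ge1/2$. Moreover, suppose that $w_{n,1}\in[1/2,1]$ and $|v_{n,2}|\le g_n/2$ at some step $n$. Then the conditional probability of converging to $w^*$ is at least*
$$
1-\frac{8\,(n\gamma)^{1-2\mu}}{c_0^2(2\mu-1)}.\tag{4.1}
$$

See Section S.3 for a proof. The bound (4.1) depends on the step size only through the time $n\gamma$. Hence the range $1/2<\mu<1$ is not universally safe even for principal component analysis.

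## 5. Discussion and future works

A threshold that outgrows the noise can make the support permanent, and for the same reason it can make a saddle permanent. A threshold between $\gamma_n^{1/2}$ and $\gamma_n\sqrt n$ tests the inactive coordinates rarely, but often enough to find negative curvature.

Two parameter ranges remain open. The first concerns non-flat saddles when $\alpha\le1/3$ and $\alpha/(1-\alpha)\le\mu\le1/2$, where higher-order drift terms enter. The second is that of decreasing thresholds with $\mu>1/2$. Our conditions also exclude manifolds of critical points and degenerate noise, both of which occur in neural networks.

# Supplementary Material

We use the inequalities of Doob and Burkholder and the martingale central limit theorem. We also use the Hájek–Rényi inequality: for a martingale $M$ started at zero and nondecreasing $b_k>0$,
$$
P\Big(\sup_k|M_k|/b_k\ge1\Big)\le\sum_k\mathbb E|M_k-M_{k-1}|^2/b_k^2.
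$$

## S.1 Theory on reflected random walks in a cube

This section concerns a sequence of processes indexed by $n$. The index is suppressed, and limits are taken as $n\to\infty$.

Fix a symmetric invertible matrix $K$. The deterministic positive numbers $g,\epsilon,h_0,\dots,h_{m-1}$ satisfy
$$
\max h_k\le C\min h_k,\qquad\max\sqrt{h_k}\le\epsilon=o(g),\qquad\tau:=\sum_{k<m} h_k\ge cg^2.
$$
We regard $h_k$ as the duration of step $k$. Let $\sigma$ be a stopping time. For $k<\sigma\wedge m$, the adapted vectors $z_k,y_k,\rho_k$ satisfy
$$
z_{k+1}=z_k-Ky_k+\rho_k+\zeta_{k+1},\tag{S.1}
$$
$$
|z_k|_\infty\le g+\epsilon,\qquad z_{k,j}y_{k,j}\ge(g-\epsilon)|y_{k,j}|\ \text{ for all }j,\qquad|y_k|+|\rho_k|\le C\sqrt{h_k},\tag{S.2}
$$
$$
\mathbb E_k\zeta_{k+1}=0,\qquad\mathbb E_k\zeta_{k+1}\zeta_{k+1}^\top\succeq ch_kI,\qquad\mathbb E_k|\zeta_{k+1}|^4\le Ch_k^2.\tag{S.3}
$$
Thus the *push* $y_{k,j}$ is nonzero only near the wall with the same sign. After $\sigma$ we continue $\zeta$ with independent $\mathcal N(0,h_kI)$ vectors. Sums without a stated range run over $k<\sigma\wedge m$.

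**Lemma S.1.** *The following hold for large $n$.*

*(a) (Total push.) $\sum|y_k|\le C_K\sum|\rho_k|+W$, where $W\ge0$, $\mathbb EW\le C\tau/g$, and $C_K$ depends only on $K$.*

*(b) (Occupation.) Let $x_{k+1}=x_k+\beta_k+\zeta'_{k+1}$ be real, where $\beta_k$ is adapted, $|\beta_k|\le C\sqrt{h_k}$, and $\zeta'$ satisfies (S.3). Let $J$ be an interval with $\max\sqrt{h_k}=o(|J|)$. Then*
$$
\sum h_k1\{x_k\in J\}\le C|J|\Big(\sum|\beta_k|+W'\Big),\qquad W'\ge0,\quad\mathbb EW'\le C\sqrt\tau.
$$

*(c) (Steering.) Let $\max\sqrt{h_k}=o(\ell)$. Start the martingale $\sum\zeta_{k+1}$ at a given index, and rescale space by $\ell$ and time by $\ell^2$. Fix $T,\delta,\Lambda>0$. Let $\varphi$ be a $\Lambda$-Lipschitz path from $0$ that is known at the starting index. The conditional probability that the martingale stays within $\delta$ of $\varphi$ up to time $T$ is at least a constant $p(T,\delta,\Lambda)>0$.*

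**Proof.** (a) Put $Q(z)=\frac12z^\top K^{-1}z$. By (S.1),
$$
Q(z_{k+1})-Q(z_k)=-z_k^\top y_k+z_k^\top K^{-1}(\rho_k+\zeta_{k+1})+Q(z_{k+1}-z_k).\tag{S.4}
$$
Sum over $k$ and use $z_k^\top y_k\ge(g-\epsilon)|y_k|_1$. The endpoint terms, the martingale and the quadratic terms have expected absolute value at most $C(g^2+g\sqrt\tau+\tau)\le C\tau$. No sign condition on $K$ is needed.

(b) Choose a convex $\phi$ with $|\phi'|\le C$, and with $\phi''\ge1/|J|$ within distance $|J|$ of $J$. For the increment $D=x_{k+1}-x_k$,
$$
\phi(x_{k+1})-\phi(x_k)-\phi'(x_k)D\ge1\{x_k\in J\}\frac{\min(D^2,|J|^2)}{2|J|}.
$$
Also $\mathbb E_k\min(D^2,|J|^2)\ge\mathbb E_kD^2-\mathbb E_kD^4/|J|^2\ge ch_k$. Take conditional expectations and sum. The martingale part of $\phi(x_k)$ has second moment at most $C\tau$. The total change of $\phi(x_k)$ is at most $C(\sum|\beta_k|+|\sum\zeta'_{k+1}|)$.

(c) After rescaling, $\ell=1$ and $\max h_k\to0$. Let $\psi=\psi_0^4$, where $\psi_0(x)=(1-|x|^2/\delta^2)_+$. For $cI\preceq A\preceq CI$,
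$$
\tfrac12\operatorname{tr}(A\nabla^2\psi)-\Lambda|\nabla\psi|\ge c'\psi_0^2|x|^2-C'\psi_0^3\ge-C''\psi.
$$
Let $x_k$ be the martingale minus $\varphi$. Since $\psi\in C^3$, Taylor's formula gives
$$
\mathbb E_k\psi(x_{k+1})\ge(1-C''h_k)\psi(x_k)-C'''h_k^{3/2}.
$$
As $\psi$ vanishes outside the ball of radius $\delta$, the numbers $\mathbb E[\psi(x_k);\max_{l\le k}|x_l|<\delta]$ obey the same recursion. At time $T$ they are at least $e^{-C''T}-o(1)$. ∎

**Proposition S.2** (Confinement forces convexity). *There is $\kappa_0>0$, depending only on $K$, with the following property. Suppose that $P(\sigma>m)\to1$ and that one of the following holds.*

*(i) $|\rho_k|\le Ch_k/g+\kappa_0|y_k|$.*

*(ii) All principal submatrices of $K$ are invertible, $g\to\infty$ and $\epsilon g\to0$. For a fixed vector $\bar y$, $\rho_k=h_kK\bar y+r_k$ with $|r_k|\le Ch_k/g+\epsilon|y_k|$.*

*Then $K\succ0$.*

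**Proof.** By discarding later steps, assume $\tau\asymp g^2$. We work on $\{\sigma>m\}$. In case (i), set $\bar y=0$ and $r_k=\rho_k$. Case (ii) with $\bar y=0$ is contained in case (i).

Flip the signs of coordinates so that $\bar y\ge0$. Let $B=\{j:\bar y_j>0\}$, let $D$ be its complement, and set
$$
x_k=z_{k,B}-g\mathbf 1,\qquad Q_B(x)=\tfrac12x^\top K_{BB}^{-1}x.
$$
Note that $x_k\le\epsilon\mathbf 1$.

**Step 1: a priori bounds.** If $B=\emptyset$, Lemma S.1(a) gives $\sum(|y_k|+|r_k|)=O_p(g)$, provided $C_K\kappa_0\le1/2$.

If $B\ne\emptyset$, the same lemma gives
$$
\sum|y_k|=O_p(g^2),\qquad\epsilon\sum|y_k|=o_p(g),\qquad\sum|r_k|=O_p(g).\tag{S.5}
$$
Let $\pi_k=|y_{k,D}|_1+|y_{k,B}^-|_1$ be the push from all walls other than the upper walls of $B$. Let $1_B$ be the indicator vector of $B$. By (S.2),
$$
(z_k-g1_B)^\top(y_k-h_k\bar y)\ge g\pi_k+ch_k|x_k|-C\epsilon(|y_k|+h_k).
$$
Apply (S.4) to $z_k-g1_B$, and sum. The left side of the last display enters with a minus sign. All other terms total $O_p(g^2)$, by (S.5). Hence
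$$
\sum\pi_k=O_p(g),\qquad\sum h_k|x_k|=O_p(g^2).\tag{S.6}
$$

In both cases, choose $k_0$ uniformly from $\{0,\dots,\lfloor m/2\rfloor\}$, independently of the process. Measure time $t$ from $k_0$. For any deterministic $t\le c'\tau$, with $c'$ small, the first index after time $t$ takes each value with probability at most $C/m$. By (S.6) and Markov's inequality,
$$
x(t)=O_p(1),\quad\text{with tail bounds that do not depend on }t.\tag{S.7}
$$

**Step 2: $K_{BB}\succ0$, by an argument at scale one.** Suppose that $B\neq\emptyset$ and that $K_{BB}$ is not positive definite. We will contradict (S.7).

By Lemma S.1(b) and (S.5), each coordinate of $x$ spends a fraction at most $\delta\,O_p(1)$ of the time in $[-\delta,\delta]$. So for some fixed $R\ge1$,
$$
P(x_{k_0}\in[-R,-1/R]^B)\ge1/2.
$$
Fix $T$. Each index lies in the time window $[0,T]$ with probability $O(g^{-2})$. By (S.5) and (S.6), over this window $\sum|y_k|=O_p(1)$ and $\sum(\pi_k+|r_k|)=o_p(1)$. Therefore, uniformly on $[0,T]$,
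$$
x=X-K_{BB}Y+o_p(1),\qquad X(t)=x_{k_0}+tK_{BB}\bar y_B+M(t).\tag{S.8}
$$
Here $Y$ and $M$ are the partial sums of $y_{k,B}^+$ and $\zeta_{k+1,B}$ from $k_0$.

Let $\theta\in(0,1/2)$ and a vector $p$ with $Q_B(p)<0$ be chosen below, independently of $T$. Define the comparison path
$$
\hat X(t)=p+(t-2)_+(K_{BB}\bar y_B+\theta\mathbf 1).
$$
Let $E$ be the event that
$$
X\le-\tfrac1{2R}\mathbf 1\ \text{ on }[0,1],\qquad X\le\hat X\ \text{ on }[1,T],\qquad X\ge\hat X-2\theta t\mathbf 1\ \text{ on }[2,T].
$$
We claim that $\liminf P(E)\ge p_0>0$, with $p_0$ independent of $T$. Consider the target path that goes linearly from $x_{k_0}$ to $p-(|p|+1)\mathbf 1$ on $[0,1]$, then linearly to $p-2\theta\mathbf 1$ on $[1,2]$, and then equals $\hat X(t)-\theta t\mathbf 1$. Its final slope is the drift of $X$. By Lemma S.1(c), with probability bounded below, $X$ stays within $\min(\theta,1/(2R))$ of this path up to a fixed time $T_0\ge2$. By the Hájek–Rényi inequality, $|M(t)-M(T_0)|\le\theta t/2$ for all $t\ge T_0$, with conditional probability at least $1-C/(\theta^2T_0)$. A large $T_0$ proves the claim.

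On $E$, (S.8) and induction over the steps show that $Y=0$ on $[0,1]$, up to an event of vanishing probability. Put $\hat x=\hat X-K_{BB}Y$. After time $1$ we have $\hat x\ge x-o_p(1)\mathbf 1$. So by (S.2),
$$
\hat x_k^\top y_{k,B}^+\ge-o_p(1)|y_k|.
$$
Thus pushing cannot raise $Q_B(\hat x)$ by more than $o_p(1)$ in total. The squared increments of $\hat x$ also sum to $o_p(1)$. Expanding $Q_B$ gives, for $2\le t\le T$,
$$
Q_B(\hat x(t))\le Q_B(p)+\int_2^t\hat x(s)^\top(\bar y_B+\theta K_{BB}^{-1}\mathbf 1)\,ds+o_p(1).
$$
For small $\theta$, the vector in parentheses lies between $\bar y_B/2$ and $2\bar y_B$. Also $x\le\epsilon\mathbf 1$, and $|\hat x-x|_\infty\le3\theta s$ on $[2,T]$. So the integrand is at most $-c|\hat x|+C\theta s$.

Let $F=(-Q_B(\hat x))_+$, so that $|\hat x|\ge c\sqrt F$. On $E$, up to an event of vanishing probability,
$$
F(t)\ge-Q_B(p)-1+\int_2^t\big(c_1\sqrt{F(s)}-C_1\theta s\big)\,ds,
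$$
where $c_1,C_1$ depend only on $K$ and $\bar y$.

Put $b=c_1/4$ and take $\theta\le c_1b/(2C_1)$. Choose $p$ with $Q_B(p)=-4b^2-2$. This is possible because $K_{BB}^{-1}$ has a negative eigenvalue. As long as $F(s)\ge b^2s^2$, the integrand is at least $2b^2s$, so the right side is at least $b^2t^2+1$. Induction over the steps gives $F(t)\ge b^2t^2$ on $[2,T]$.

After decreasing $\theta$ if necessary, we obtain $|x(T)|\ge c_2T$ with probability at least $p_0-o(1)$. Both constants are independent of $T$. For large $T$ this contradicts (S.7).

**Step 3: the Schur complement is positive definite, by an argument at scale $g$.** We may assume $D\ne\emptyset$. Set
$$
\tilde K=K_{DD}-K_{DB}K_{BB}^{-1}K_{BD},\qquad\tilde z=z_D-K_{DB}K_{BB}^{-1}x,\qquad\tilde Q(z)=\tfrac12z^\top\tilde K^{-1}z.
$$
This change of variables removes both $y_B$ and the drift $K\bar y$:
$$
\tilde z_{k+1}=\tilde z_k-\tilde Ky_{k,D}+\tilde r_k+\tilde\zeta_{k+1}.
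$$
Here $|\tilde r_k|\le C|r_k|$, and $\tilde\zeta$ satisfies (S.3). By Step 1, $\sum(|y_{k,D}|+|\tilde r_k|)=O_p(g)$. Lemma S.1(b) and (S.7) then give $\delta_0\in(0,0.1)$ with
$$
P\big(|\tilde z_{k_0}|_\infty\le(1-\delta_0)g\big)\ge1/2.
$$

Let $\delta>0$ be small, and let $k_1$ be the first index after time $\delta g^2$. The constants $C$ below do not depend on $\delta$. We first show that, with probability tending to one,
$$
Q_B(x_k)\le-\sum_{l=k_0}^{k-1}(z_{l,D}-\tilde z_l)^\top y_{l,D}+C\delta g^2,\qquad k_0\le k\le k_1.\tag{S.9}
$$
This is trivial if $B=\emptyset$. Otherwise $Q_B(x_{k_0})=O_p(1)$, and the increment of $Q_B(x_l)$ equals
$$
-(z_{l,D}-\tilde z_l)^\top y_{l,D}-x_l^\top(y_{l,B}-h_l\bar y_B)+x_l^\top K_{BB}^{-1}(r_{l,B}+\zeta_{l+1,B})+Q_B(x_{l+1}-x_l).
$$
The second term is at most $C\epsilon(|y_l|+h_l)$, which sums to $o_p(g^2)$. The terms containing $r_l$, and the quadratic terms, total at most $C\delta g^2+o_p(g^2)$, by (S.5) and (S.3). The martingale has predictable variation at most $Cg\sum h_l|x_l|=O_p(g^3)$, so its supremum is $o_p(g^2)$. This proves (S.9).

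Suppose that $\tilde K$ is not positive definite. Then $\tilde Q$ attains a negative minimum $-q_0$ on $[-1,1]^D$, at a point $p$. Let
$$
X_k=\tilde z_{k_0}+\sum_{l=k_0}^{k-1}\tilde\zeta_{l+1}.
$$
Consider the path that goes linearly from $\tilde z_{k_0}$ to $0.9gp$ in the first half of the window, and on to $1.1gp$ in the second half. Let $E$ be the event that $|\tilde z_{k_0}|_\infty\le(1-\delta_0)g$ and that $X$ stays within $\delta g$ of this path. By Lemma S.1(c), $\liminf P(E)>0$. We work on $E$, discarding events of vanishing probability.

Up to the first nonzero $y_{k,D}$, (S.9) and Step 2 give $|x_k|\le C\sqrt\delta\,g$. Also $|\tilde z_k-X_k|\le C\delta g$ up to that step. So for small $\delta$, $z_D$ stays away from the walls, and $y_D=0$, throughout the first half. In the second half, $|X_{k_1}-X_k|_\infty\le g/4$. Hence at every step of the window,
$$
(z_{k,D}+X_{k_1}-X_k)^\top y_{k,D}\ge\tfrac12g|y_{k,D}|_1.\tag{S.10}
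$$

Put $\hat z_k=\tilde z_k+X_{k_1}-X_k$. This path goes from $X_{k_1}$ to $\tilde z_{k_1}$, with increments $-\tilde Ky_{k,D}+\tilde r_k$. Therefore
$$
\tilde Q(\hat z_{k+1})-\tilde Q(\hat z_k)\le-\hat z_k^\top y_{k,D}+C_K'g|r_k|+Ch_k,
$$
where $C_K'$ depends only on $K$. Sum this over the window, add (S.9) at $k=k_1$, and use (S.10) and $Q_B\ge0$. In case (i), the part $\kappa_0|y_k|$ of $|r_k|$ is absorbed by (S.10), provided $C_K'\kappa_0\le1/2$. In case (ii), the part $\epsilon|y_k|$ contributes $o_p(g^2)$. We obtain
$$
\tilde Q(\tilde z_{k_1})\le\tilde Q(X_{k_1})+C\delta g^2\le(-1.21\,q_0+C\delta)g^2.
$$
On the other hand, $\tilde z_{k_1}$ is within $o_p(g)$ of $[-g,g]^D$, by (S.2) and (S.7). So $\tilde Q(\tilde z_{k_1})\ge(-q_0-o_p(1))g^2$. For small $\delta$ this is a contradiction.

Thus $\tilde K\succ0$. Together with Step 2, this gives $K\succ0$. ∎

## S.2 Proofs for Section 3

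Throughout, $e_n=n^a\gamma_n^{1/2}$, where $a>0$ is fixed and sufficiently small.

### S.2.1 Proof of Theorem 3.1

**Step 1: comparison with a flow.** Cut the indices into blocks $[n_i,n_{i+1})$, ending each block as soon as its step sizes sum to at least one. Then $n_{i+1}/n_i\to1$.

Fix $R$. On block $i$, the maximal partial sum of $\gamma_k\xi_{k+1}1\{|w_k|\le R\}$ has $p$th moment at most $C_p\gamma_{n_i}^{p/2}$, by Burkholder's inequality. It therefore exceeds $e_{n_i}$ with probability at most $C_pn_i^{-ap}$, which is summable for large $p$.

On block $i$, let $\mathsf v$ solve $\dot{\mathsf v}=-G(\mathsf w)$, where $\mathsf w=\mathsf S_{g_{n_i}}(\mathsf v)$ and $\mathsf v(0)=v_{n_i}$. The map $(g,v)\mapsto\mathsf S_g(v)$ is Lipschitz. Combine the noise bound with (2.1) and Gronwall's inequality. Almost surely on $\{\sup|w_n|\le R\}$, the iterates $w_k$ stay within $Ce_{n_i}$ of $\mathsf w$ on all late blocks.

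**Step 2: convergence.** Let $\Gamma(w)=|G_A(w)|$, where $A$ is the support of $w$. We have $\dot{\mathsf w}_j=-G_j(\mathsf w)$ where $\mathsf w_j\ne0$, and $\dot{\mathsf w}_j=0$ almost everywhere on $\{\mathsf w_j=0\}$. Hence, almost everywhere,
$$
|\dot{\mathsf w}|=\Gamma(\mathsf w),\qquad\frac d{dt}L(\mathsf w)=-\Gamma(\mathsf w)^2.
$$
Let $I_i$ be the integral of $\Gamma(\mathsf w)^2$ over block $i$. Then
$$
L(w_{n_{i+1}})\le L(w_{n_i})-I_i+o(1).\tag{S.11}
$$

The function $\Gamma$ is lower semicontinuous. By (M), its zero set $\mathcal C$ is finite in every ball. So $I_i$ is bounded below whenever $w_{n_i}$ is bounded away from $\mathcal C$.

Take a compact interval containing none of the finitely many relevant values of $L$ on $\mathcal C$. For large $i$, the sequence $L(w_{n_i})$ decreases whenever it lies in this interval, and its upward steps are $o(1)$. It therefore crosses the interval upward only finitely often. It follows that $L(w_{n_i})$ converges.

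Now (S.11) gives $I_i\to0$. Thus the distance to $\mathcal C$ and the displacement within a block both tend to zero. Hence $w_n$ converges to some $w_\infty$.

The noise sums over single blocks tend to zero, so $v_n/\sum_{k<n}\gamma_k\to-G(w_\infty)$. But $|v_n|\le|w_n|+\sqrt d\,g_n=o(\sum_{k<n}\gamma_k)$ by (2.1). Thus $G(w_\infty)=0$.

**Step 3: the rate.** Write $w^*=w_\infty$. Points near $w^*$ have support $A\supseteq S$, and $H_{AA}$ is invertible by (M). So $\Gamma(w)\asymp|w-w^*|$ near $w^*$.

Put $\ell_i=|w_{n_i}-w^*|$ and $E_i=L(w_{n_i})-L(w^*)$. On block $i$ we have $|\mathsf w-w^*|\asymp\ell_i$. Replacing the flow by the iterates changes $L$ by at most $C(\ell_i+e_{n_i})e_{n_i}$. Since $|E_i|\le C\ell_i^2$,
$$
E_{i+1}\le E_i-c\ell_i^2+Ce_{n_i}^2\le E_i-c'|E_i|+Ce_{n_i}^2.
$$
As $e_{n_{i+1}}/e_{n_i}\to1$, this gives $E_i^+=O(e_{n_i}^2)$.

If $E_i<-2Ce_{n_i}^2/c'$ for some large $i$, the sequence would decrease from then on. This contradicts $E_i\to0$. Thus $|E_i|=O(e_{n_i}^2)$, and the first inequality gives $\ell_i=O(e_{n_i})$. Since $a$ is arbitrary, the stated rate follows.

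**Step 4: boundedness.** Under the additional conditions, Step 1 holds with $R=\infty$ and with error $o(1+|w_{n_i}|)$. Along the flow, $1+|\mathsf w|\asymp1+|w_{n_i}|$. For large $|w|$ we have $\Gamma(w)\ge w^\top G(w)/|w|\ge c|w|$. So $L$ decreases over every late block that starts outside a fixed ball. Since $L$ is coercive, the iterates are bounded. ∎

### S.2.2 Reduction to a reflected walk

Let $\mu\le1/2$, and fix a critical point $w^*$ with $N\neq\emptyset$. Run (gRDA) on $n\le k\le2n$ from any value of $v_n$. Put
$$
g=g_n,\qquad e=e_n,\qquad\sigma=\min\{k\ge n:|w_k-w^*|>e\},\qquad K=H_{NN}-H_{NS}H_{SS}^{-1}H_{SN}.
$$
By (M), all principal submatrices of $K$ are invertible. Also put
$$
h_k=\frac g{g_{k+1}}\gamma_k^2,\qquad y_k=\frac g{g_{k+1}}\gamma_kw_{k,N}.
$$
The assumption $\mu\le1/2$ enters through the bound $g^2\le Cn\gamma_n^2$, which gives
$$
\tau\asymp n\gamma_n^2\ge cg^2,\qquad|g_{k+1}-g_k|\le Cg/n\le Ch_k/g.\tag{S.12}
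$$

**Lemma S.3.** *For large $n$, the following hold with constants independent of $v_n$.*

*(a) There is $z_k=(g/g_k)v_{k,N}+O(e)$ satisfying (S.1)–(S.3), with $\epsilon=Ce$ and $|\rho_k|\le Ch_k(1/g+n^{2a})$. Moreover,*
$$
\frac1n\mathbb E\,\#\{n\le k<2n\wedge\sigma:|z_k|_\infty\ge g-n^ae\}\le Cn^{4a}\{(n\gamma_n)^{-\mu}+\gamma_n^{1/2}\}.\tag{S.13}
$$

*(b) If $H_{SS}\succ0$ and $\nu<\alpha/2$, then $z$ can be chosen to satisfy (i) or (ii) of Proposition S.2.*

**Proof.** (a) Let $s=\operatorname{sgn}(w_S^*)$ and $\Pi v=v_N-H_{NS}H_{SS}^{-1}v_S$. Define
$$
u_k=v_{k,S}-g_ks-w_S^*,\qquad q_k=v_{k,N}-H_{NS}H_{SS}^{-1}u_k.
$$
For $k<\sigma$ we have $u_k=(w_k-w^*)_S$. The increments are
$$
u_{k+1}-u_k=-\gamma_k\{G_S(w_k)+\xi_{k+1,S}\}-(g_{k+1}-g_k)s,\tag{S.14}
$$
$$
q_{k+1}-q_k=-\gamma_k\Pi\{G(w_k)+\xi_{k+1}\}+(g_{k+1}-g_k)H_{NS}H_{SS}^{-1}s.\tag{S.15}
$$
Since $\Pi H(w-w^*)=Kw_N$, Taylor's formula gives
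$$
\Pi G(w_k)=Kw_{k,N}+\mathsf T(u_k)+O(e|w_{k,N}|+e^3),\tag{S.16}
$$
where $\mathsf T$ is a vector of quadratic forms.

Take $z_k=(g/g_k)q_k$. The change in the factor $g/g_k$ adds a drift $O(g/n)$. Now (S.1) and the bound on $\rho_k$ follow from (S.12), (S.15), (S.16) and $\gamma_ke^2\asymp n^{2a}h_k$. Property (S.2) follows from the form of soft-thresholding, and (S.3) from (S). Also $e=o(g)$ for small $a$, because $\mu>0$.

By Lemma S.1(a), $\mathbb E\sum(|y_k|+|\rho_k|)\le C\tau(1/g+n^{2a})$. Apply Lemma S.1(b) to each coordinate of $z$, with the intervals $\pm[g-n^ae,g+\epsilon]$. The left side of (S.13) is then at most $Cn^ae(1/g+n^{2a})$, which gives (S.13).

(b) We average the quadratic term in (S.16). Let
$$
\chi(u)=\int_0^\infty\mathsf T\big(\exp(-tH_{SS})u\big)\,dt,\qquad b_0=\mathbb E\,\chi(\xi_S(w^*;Z)).
$$
Then $\chi$ is a vector of quadratic forms, and $D\chi(u)H_{SS}u=\mathsf T(u)$. Moreover,
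$$
\chi(u_{k+1})-\chi(u_k)=D\chi(u_k)(u_{k+1}-u_k)+\chi(u_{k+1}-u_k).
$$
By (S.14) and the Lipschitz continuity of $\Sigma$, this increment has conditional mean
$$
-\gamma_k\mathsf T(u_k)+\gamma_k^2b_0+O(\gamma_ke|w_{k,N}|+\gamma_ke^3+g/n).
$$
Its centered part has conditional $L^4$ norm $O(\gamma_ke)$.

Now take $z_k=(g/g_k)\{q_k-\chi(u_k)\}$. The terms $\mathsf T(u_k)$ cancel, and (S.2) and (S.3) still hold. With $\bar y=-K^{-1}b_0$,
$$
\rho_k=h_kK\bar y+O\big(e|y_k|+n^{3a}\gamma_n^{1/2}h_k+h_k/g\big).
$$
Since $\nu<\alpha/2$, for small $a$ we have $n^{3a}\gamma_n^{1/2}g\to0$, and hence $eg\to0$. If $\nu>0$, this is case (ii). If $\nu\le0$, then $h_kK\bar y=O(h_k/g)$, and we are in case (i). ∎

### S.2.3 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.3.** Choose a bounded neighborhood $U$ of $w^*$ on which the noise bounds hold and $|G_N(w)-Kw_N|\le\kappa_0|w_N|$.

On $n\le k\le2n$, let $\sigma$ be the exit time from $U$. Define $h_k,y_k$ as in Section S.2.2, and let $z_k=(g/g_k)v_{k,N}$. The bounds (S.12) also hold for $\alpha=0$. Since $g\to\infty$, conditions (S.1)–(S.3) and (i) hold with $\epsilon$ a large constant.

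Because $K$ is not positive definite, Proposition S.2 excludes $P(\sigma>2n)\to1$ along any sequence of indices $n\to\infty$ and starting values $v_n$. Hence
$$
\limsup_{n\to\infty}\ \sup_vP(\sigma>2n\mid v_n=v)<1.\tag{S.17}
$$
By the Markov property, almost surely an exit occurs in infinitely many of the blocks $[2^i,2^{i+1}]$. ∎

**Proof of Theorem 3.2.** Let $\sigma$ be as in Section S.2.2. By Theorem 3.1, on $\{w_n\to w^*\}$ exits occur in only finitely many dyadic blocks. So it suffices to prove (S.17) for this $\sigma$. Suppose instead that $P(\sigma>2n)\to1$ along some sequence of indices and starting values.

**Step 1: $H_{SS}\succ0$, by an argument at scale $\gamma_n^{1/2}$.** Otherwise $H_{SS}\vartheta=-\lambda\vartheta$ for a unit vector $\vartheta$ and some $\lambda>0$.

By (S.13), there is a deterministic $k_0\in[n,3n/2]$ such that $|v_{k_0,N}|_\infty\le g_{k_0}-cn^ae$ with probability tending to one. This statement is vacuous if $N=\emptyset$.

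Let $k_1$ be the first index with $\sum_{k_0\le k<k_1}\gamma_k\ge\log^2n$. Between $k_0$ and $k_1$, both $v_N$ and the threshold move by $O_p(e\log^2n)$. So with probability tending to one, $w_{k,N}=0$ throughout. Then (S.14) and (2.1) give, for small $a$,
$$
\vartheta^\top u_{k+1}=(1+\lambda\gamma_k)\vartheta^\top u_k-\gamma_k\vartheta^\top\xi_{k+1,S}+o(\gamma_n^{3/2}).
$$
Divide by $P_{k+1}$, where $P_k=\prod_{k_0\le l<k}(1+\lambda\gamma_l)$, and sum. Since $P_{k_1}$ exceeds every power of $n$ and $|u_{k_1}|\le e$,
$$
\gamma_{k_0}^{-1/2}\sum_{k_0\le k<k_1}\frac{\gamma_k\vartheta^\top\xi_{k+1,S}}{P_{k+1}}=\gamma_{k_0}^{-1/2}\vartheta^\top u_{k_0}+o_p(1).
$$
After $\sigma$, replace the noise on the left by $\xi(w^*;Z_{k+1})$. Conditionally on the past at $k_0$, the left side converges in law to $\mathcal N(0,\vartheta^\top\Sigma_{SS}(w^*)\vartheta/(2\lambda))$, by the martingale central limit theorem. The leading term on the right is determined by that past. This is a contradiction.

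**Step 2: conclusion.** If $N=\emptyset$, Step 1 already contradicts the saddle property. Otherwise, if $\nu<\alpha/2$, Lemma S.3(b) and Proposition S.2 give $K\succ0$. Then $H\succ0$, which is again a contradiction.

It remains to treat a flat saddle with $H_{SS}\succ0$ and $\nu\ge\alpha/2>0$. Flatness gives $H_{NS}=0$ and $G_N(w)=H_{NN}w_N+o(|w_N|)$. So $H_{NN}$ is invertible and not positive definite. Theorem 3.3 then gives $P(w_n\to w^*)=0$ directly.

Finally, $L$ has countably many critical points. This gives the last assertion of the theorem. ∎

### S.2.4 Proof of Theorem 3.4

Use $u_k,q_k,s,\Pi$ from the proof of Lemma S.3. The noise has full support, so for each large $n$ the event $\{|u_n|<e_n,\ |v_{n,N}|<e_n\}$ has positive probability. Condition on a state in this set.

Run the auxiliary recursion in which gradients are evaluated at $(w_S^*+u_k,0)$. Since $H_{SS}\succ0$, its mean flow in $u$ contracts exponentially near zero. Apply the block comparison of Section S.2.1 inductively. With probability tending to one as $n\to\infty$, we get $|u_k|\le Ce_k$ for all $k\ge n$.

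On this event, (S.15) gives
$$
v_{k,N}=(g_k-g_n)H_{NS}H_{SS}^{-1}s-\sum_{l=n}^{k-1}\gamma_l\Pi G(w_S^*+u_l,0)-M_k+O(e_n).
$$
Here $M_k=\sum_{l=n}^{k-1}\gamma_l\Pi\xi_{l+1}$, stopped when $|u_l|>1$. The threshold is nondecreasing, so the Hájek–Rényi inequality yields
$$
P\Big(\sup_{k\ge n}|M_k|/g_k>\delta\Big)\le C\delta^{-2}\sum_{k\ge n}(\gamma_k/g_k)^2\to0.
$$

In case (a), the first two terms in $v_{k,N}$ vanish. In case (b), the first has sup norm at most $(1-c)g_k$, and the second is $O(\sum_{l\ge n}\gamma_le_l^2)=o(1)$. Also $g_k\ge g_1>0$.

In either case, with probability tending to one, $|v_{k,N}|_\infty<g_k$ for all $k\ge n$. The auxiliary recursion then coincides with (gRDA), and it converges to $w^*$. ∎

### S.2.5 Proof of Theorem 3.6

(a) Fix a critical point $w^*$. If $N=\emptyset$, there is nothing to prove. For large $n$ and $k<\sigma$, the signs on $S$ are correct. A wrong sign on $N$ forces $|z_k|_\infty\ge g-Ce$, so it is counted in (S.13).

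Apply Markov's inequality, with an extra factor $n^a$, to the blocks with $n=2^i$. The failure probabilities are summable. By Theorem 3.1, on $\{w_n\to w^*\}$ there is no exit in late blocks. Summing over the blocks gives the claim with $5a$ in place of $a$.

(b) On $\{w_n\to w^*\}$, Theorem 3.1 gives
$$
H(w_k-w^*)=\frac{v_k-v_{k+1}}{\gamma_k}-\xi_{k+1}+O(e_k^2),\qquad|v_k-w^*|=O(g_k).
$$
By summation by parts, the first terms on the right sum to $O(g_n/\gamma_n)$. This is $o(\sqrt n)$ because $\mu<1/2$. Also $\sum_{k\le n}e_k^2=o(\sqrt n)$ because $\alpha>1/2$. Hence, almost surely on this event,
$$
\sqrt n(\bar w_n-w^*)=-H^{-1}n^{-1/2}\sum_{k\le n}\xi_{k+1}+o(1).
$$
Replace $\xi_{k+1}$ by $\xi(w^*;Z_{k+1})$ whenever $|w_k-w^*|>e_k$. On the event, this changes finitely many terms. The modified martingale differences have bounded fourth moments, and their conditional covariances converge to $\Sigma(w^*)$. Their normalized sum therefore converges stably to $\mathcal N(0,\Sigma(w^*))$ (Hall and Heyde, 1980, Corollary 3.1). Stable convergence with a constant covariance persists under conditioning on the event. ∎

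### S.2.6 Proof of Proposition 3.7

For some $m$, the event $A_m=\{w_n\to w^*,\ w_{n,2}=0\text{ for all }n\ge m\}$ has positive probability under $L_+$.

Gaussian densities are positive. So the laws of the history up to step $m$, including the internal randomness of the rule, are equivalent under $L_+$ and $L_-$.

The two gradients agree on $\{w_2=0\}$. Two runs continued from the same history with the same noise therefore agree until a query leaves this axis. Thus $A_m$ has the same conditional probability under both losses. It follows that $A_m$ has positive probability under $L_-$. ∎

## S.3 Proof of Corollary 4.1

(a) The mean field is $G(w)=-(I-ww^\top)\operatorname{diag}(1,2)w$. Hence
$$
G_2(w)=(w_1^2+2w_2^2-2)w_2=-w_2+o(|w_2|)\quad\text{as }w\to w^*.
$$
At $w^*$ the second noise coordinate has variance $2$. Theorem 3.3 applies with $K=-1$.

(b) Suppose that either $w_{k,2}$ or the second coordinate of $X_{k+1}$ is zero. As long as it stays positive, the first coordinate then obeys
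$$
w_{k+1,1}=w_{k,1}+\gamma w_{k,1}(1-w_{k,1}^2)-(g_{k+1}-g_k).\tag{S.18}
$$
The map $x\mapsto x+\gamma x(1-x^2)$ is increasing on $[0,1]$, with values in $[x,1]$. The threshold increments with $k\gamma<1$ total at most $2c_0\sqrt\gamma\le1/4$. Each later increment is at most $\gamma/8$, and the increments tend to zero. Also $x(1-x^2)>1/8$ at $x=1/4$. So a solution of (S.18) started in $[1/2,1]$ stays in $[1/4,1]$ and tends to $1$.

Until $|v_{k,2}|$ first exceeds $g_k$, the sequence $v_{k,2}$ is a martingale with conditional variances at most $2\gamma^2$. Start from $|v_{n,2}|\le g_n/2$. By the Hájek–Rényi inequality, the probability that it ever exceeds the threshold is at most
$$
8\gamma^2\sum_{k>n}g_k^{-2}\le\frac{8\,(n\gamma)^{1-2\mu}}{c_0^2(2\mu-1)}.
$$
This proves (4.1).

Finally, with probability $2^{-n}$ the first $n$ samples have second coordinate zero. On this event (S.18) holds, and $v_{k+1,2}=v_{k,2}-\gamma w_{k,1}^2w_{k,2}$, so $|v_{n,2}|\le1$. For large $n$, the hypotheses of (4.1) hold and the bound is positive. ∎
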